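# ENERGY VERSUS BITS IN TWO-NODE DISTRIBUTED OPTIMIZATION OVER GAUSSIAN CHANNELS WITHOUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two nodes with private data and common randomness minimize a joint cost function by exchanging signals over Gaussian channels without feedback. Earlier work found the energy needed by linear analog messaging and showed that digital messaging can need far less. We ask how little energy an arbitrary scheme can use. We prove that every algorithm of expected energy at most $E$, where $E\ge2$, can be reproduced within total variation $\eta$ by a noiseless protocol that exchanges $O(E\log^9(E/\eta))$ bits on average. Local computation is unrestricted. The bound does not depend on the number of channel uses, the dimension, or the class of cost functions. Hence, at constant failure probability, the minimum energy of every two-node problem equals its randomized communication complexity, up to a polylogarithmic factor and an arbitrarily small fixed change in that probability. We extend the result to two nodes joined by a relay network, and show that it fails exponentially if noiseless feedback is free.

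***Index Terms*—** Distributed optimization, Energy constraint, Communication complexity, Interactive compression, Gaussian channel

## 1. INTRODUCTION

Suppose that nodes $S_1$ and $S_2$ each know part of a cost function $f(x_1,x_2)$, and that $S_i$ must find its own component of a minimizer. In a sensor network, the main price of this cooperation is radio energy. The classical measure of its difficulty, introduced for convex optimization by Tsitsiklis and Luo [16], is the number of bits exchanged. This paper determines how the two are related.

Razavi and Luo [12] proved that a class of stochastic gradient algorithms with linear analog messages needs energy $\Theta(1/\epsilon)$ to reach mean square error $\epsilon$ on a quadratic cost. Razavi, Zhang and Luo [13] reduced the energy to $O(\log^2(1/\epsilon))$ with digital messages. More generally, interactive coding [14] implements any $C$-bit protocol with energy $O(C)$. These results do not say whether some nonlinear analog scheme can be much better than every digital one. Such a scheme may spread its energy over arbitrarily many rounds, at times and power levels unknown to the other node.

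The closest work on this converse question is by Braverman and Mao [5]. They simulate $T$ uses of a binary symmetric channel of fixed crossover probability $1/2-\beta$ with $O(1+\beta^2T)$ bits. When the sender controls its power and has noiseless feedback, they show that energy is equivalent to external information cost. By a theorem of Ganor, Kol and Raz [7], that cost can be exponentially smaller than communication.

An algorithm of energy $E$ reveals $O(E)$ bits of information, so general compression theorems, beginning with [1], also apply. For an algorithm discretized to $T$ binary transmissions, they give $2^{O(E)}$ bits [3], $\mathrm{poly}(E)\log\log T$ bits [4], and, most recently, $O(E\log(2+T/E))$ bits [8]. For independently distributed data, $O(E\log^2E)$ bits suffice [15]. Energy places no limit on $T$, so for worst-case data only the exponential bound among these depends on energy alone.

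We show that without feedback $O(E\log^9E)$ bits suffice at constant error, for arbitrary data and arbitrary $T$. Every randomized communication lower bound therefore becomes an energy lower bound for all messaging schemes, with a polylogarithmic loss. It follows that one can design the algorithm for a noiseless link and add a channel code separately, at a polylogarithmic loss in energy.

We write $\mathbb E$ for expectation and $D(\cdot\|\cdot)$ for divergence in nats. For a sequence $V$, the prefixes are $V_{<t}$ and $V_{\le t}$. Distances between laws are in total variation. Constants in $O$ and $\Omega$ are absolute unless stated otherwise.

## 2. ALGORITHM FRAMEWORK

Node $S_i$ holds data $d_i$. A *problem* specifies the admissible pairs $(d_1,d_2)$ and, for each pair, the acceptable outputs $\mathbf x=(x_1,x_2)$. In optimization, $d_i$ describes the local cost and constraints of $S_i$, and $\mathbf x$ is acceptable if $\|\mathbf x-\mathbf x^*\|^2\le\epsilon$.

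**A. Communication scheme:** There are $T$ slots, where $T$ is any finite number. In slot $t$, node $S_i$ sends a real number $y^i(t)$, and the other node $S_l$ receives

$$r^{i,l}(t)=y^i(t)+n^{i,l}(t).\tag{1}$$

The noises are independent standard Gaussian variables. The sender does not observe $r^{i,l}(t)$. Any reply, including a report of what was received, is an ordinary transmission. The energy of a run is $\sum_t\big(y^1(t)^2+y^2(t)^2\big)$.

**B. Local computation scheme:** A node's signals and output are arbitrary measurable functions of its data, its private coins, common coins, and what it has already received.

Let $E_p$ be the infimum of the worst-case expected energy, over algorithms that fail with probability at most $p$ on every admissible pair. A *digital protocol* has the same local resources and exchanges noiseless bits. Let $C_p$ be the least worst-case number of bits of a digital protocol with the same guarantee.

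## 3. A SIMULATION THEOREM AND REQUIRED COMMUNICATION ENERGY

**Theorem 1**

(a) *Let $E\ge2$ and $0<\eta\le1/2$. Suppose an algorithm of Section 2 has expected energy at most $E$ on every admissible pair. There is a digital protocol that, on every admissible pair, exchanges $O(E\ln^9(E/\eta))$ bits on average and reproduces the joint law of the two outputs within $\eta$.*

(b) *For every problem and $0\le p<p'<1$,*

$$C_{p'}\le c\,(E_p+2)\ln^9(E_p+2),$$

*where $c$ depends only on $p'-p$. In particular, $E_p=\Omega(C_{p'}/\ln^9C_{p'})$ as $C_{p'}\to\infty$ with $p,p'$ fixed.*

The difficulty is synchronization, since naming a slot costs $\log T$ bits. We show that a receiver can make a short list of the slots that influence its replies. If the sender spends energy in a listed slot, that slot can be named by a short hash. Until this happens the nodes interact weakly, and the whole stretch can be sampled with a rejection step. Splitting each signal into geometrically growing layers avoids paying much for signals beyond the unknown end of the stretch. Rejection sampling of stopped blocks goes back to [1].

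**Proof (a)** The proof occupies Sections 3.1–3.5. We use two known tools.

* **Sampling [10].** Suppose one node knows a law $P$ on a finite set, and both know a reference law $Q$. With common coins they can obtain a common sample from $P$ using $O(1+D(P\|Q))$ expected bits. We say that the first node *publishes* the sample.
* **Entropy inequality.** For any function $\Phi$, we have $\mathbb E_P\Phi\le D(P\|Q)+\ln\mathbb E_Qe^\Phi$.

### 3.1. Reduction to a Binary Channel

Put $N=\max\{N_0,\lceil8E/\eta\rceil\}$, where $N_0$ is a sufficiently large absolute integer. Let $K$ be the least odd integer at least $2\log_2N$, and set

$$\ell=\ln N,\qquad \zeta=N^{-100},\qquad J=2K,\qquad \gamma=1/J,$$

$$v=\frac{\gamma^2}{10^4\ell},\qquad \lambda=\frac{50\ell}{v}=O(\ell^4),\qquad \Lambda=1+\lambda\ln\zeta^{-4}=O(\ell\lambda).$$

A *sign of bias $s$* is a $\pm1$ variable with mean $s$. Its energy is $s^2$.

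First, make each node fall silent permanently when its next signal would take its own total energy above $N$. This changes the run with probability at most $E/N$.

Next, replace each signal $y$ by $M$ independent signs of bias $y/\sqrt M$, which have the same total energy. The receiver sums them, adds a private uniform variable on $[-1,1]$, and divides by $\sqrt M$. By the local limit theorem, the result tends to $\mathcal N(y,1)$ in total variation, uniformly for $|y|\le\sqrt N$. Take $M$ so large that the whole run changes with probability at most $E/N$, and all biases have modulus at most $\zeta/\sqrt{2K}$.

The output law has moved by at most $2E/N\le\eta/4$. The expected energy is at most $E+2N(2E/N)=5E$. Treat the algorithm's coins as part of the data. After averaging over them, it suffices to prove the following.

**Proposition 1** *Consider a deterministic algorithm in which each node sends one sign per slot. Suppose that, whatever a node receives, its biases have modulus at most $\zeta/\sqrt{2K}$ and its total energy is at most $N$. There is a digital protocol that, on each data pair, generates the two received sequences within $1/N$ using $O(\ell^9(\mathcal E+1))$ expected bits. Here $\mathcal E$ is the expected energy on that pair.*

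### 3.2. Layers and Common Stopping Times

The protocol works in *epochs*. An epoch starts at a slot known to both nodes and extends the run to another such slot. We fix the data and the earlier history, and number the remaining slots $1,\dots,T$.

**Layers.** Replace each direction by $K$ parallel links, and let the receiver take the majority of their $K$ symbols. If one symbol has bias $s$ and the others are fair, the majority has bias $\kappa s$, where

$$\kappa=2^{1-K}\binom{K-1}{(K-1)/2}\ge\frac1{\sqrt{2K}}.$$

So the sender may divide its bias by $\kappa$ and use any one link. The amplified biases have modulus at most $\zeta$, and each node's amplified energy is at most $2KN$.

Let $\varepsilon$ be the amplified energy that a node's rule has prescribed in this epoch before slot $t$. The node is in *layer $k$* at slot $t$ if $2^{k-1}\le1+\lambda\varepsilon<2^k$. Node $S_1$ then uses link $2k-1$, and node $S_2$ uses link $2k$. Since $2^K\ge N^2$, there are enough layers.

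This defines a *scheduled bias* $s^j_t$ for each link $j\le J$. It is a function of the symbols that entered the sender before $t$, and is zero unless the sender is in the layer of link $j$. A link of layer $k$ always satisfies

$$\sum_t(s_t^j)^2\le2^{k-1}/\lambda+\zeta^2\le2^k/\lambda.\tag{2}$$

**Flags.** We attach auxiliary variables that do not affect the algorithm. A link driven with bias $s$ has output $(V,h,F)$ in that slot.

* The *symbol* $V$ is a sign of bias $s$, independent of $(h,F)$.
* The *height* $h$ is uniform on $(0,1)$. The slot is *marked* if $h\le\lambda s^2$.
* The binary *flag* $F$ equals $1$ in a marked slot. Otherwise it equals $1$ with probability $\zeta^4$.

An *active* link is driven with its scheduled biases, and an *idle* link with zero. The *record* consists of all link outputs. Let $P_j$ be its law when exactly the links $1,\dots,j$ are active. Under $P_J$ the majority symbols follow the algorithm. Densities are taken with respect to $P_0$ unless stated otherwise.

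Two facts will be used repeatedly.

**(F1)** The density of $P_j$ through any slot is a product of two factors, one for each node. A node's factor involves only its data, the symbols entering it, and the outputs of its active outgoing links. This is where the absence of feedback is used. Thus, given the outputs of links $1,\dots,j$ through a stopping time of those outputs, each node can privately draw its incoming idle symbols through that time from their correct conditional law.

**(F2)** Driving a link with bias $s$ instead of zero contributes divergence at most $s^2$ for the symbol and $\lambda s^2\ln\zeta^{-4}$ for the flag. Suppose $P'$ is obtained from $P''$ by driving additional symbols or flags with their scheduled biases, in slots chosen from the past. By the chain rule, $D(P'\|P'')$ through a stopping time is at most $\Lambda$ times the $P'$-expected scheduled energy of those links through that time. In particular it is at most $4KN\Lambda\le N^2/2$, also conditionally on any past.

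**Listening lists.** Fix a link $j$, with sender $A$ and receiver $B$. Write $s_t,V_t,h_t,F_t$ for its variables, and $O$ for the outputs of links $1,\dots,j-1$. Let $P^B$ be the law in which the only active links are those among $1,\dots,j-1$ that leave $B$. Node $B$ knows this law, and can compute

$$\delta_t(r)=\mathbb E^B[V_t\mid O_{\le r},V_{<t}],\qquad m_t=\mathbb E^B\big[\,|\delta_t(T)|\ \big|\ O_{<t},V_{<t}\big].\tag{3}$$

These are ratios of densities, set to zero when the denominator vanishes. The number $m_t$ measures the influence of $V_t$ on the later signals of $B$ if $A$ stays silent.

The *list* of link $j$ consists of the first $\zeta^{-3}$ slots satisfying

$$h_t\le\lambda m_t^2/\zeta^2.\tag{4}$$

It *overflows* if more slots satisfy (4). A *hit* is a listed slot with $F_t=1$, and it is *false* if the slot is not marked. When the record is generated slot by slot, a false hit on a given link has probability at most $\zeta^{-3}\zeta^4=\zeta$.

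Put $\tau_0=T$, and let $\tau_j$ be the minimum of $\tau_{j-1}$ and the first hit on link $j$. This is a stopping time of the outputs of links $1,\dots,j$. An epoch will sample $P_J$ through $\tau_J$.

**Lemma 1** *If $D(P'\|P^B)\le N^2/2$, then $\mathbb E_{P'}\sum_tm_t^2\le2N^4$.*

*Proof.* Let $\mathcal H_r$ be generated by $(O_{\le r},V_{\le r})$. A sign of bias $\delta$ has divergence at least $\delta^2/2$ from a fair sign. By (F2) and convexity, the $P^B$-law of $(O_{>r},V_{>r})$ given $\mathcal H_r$ has divergence at most $N^2/2$ from its $P_0$-law. Apply the chain rule, revealing $O_{>r}$ first. With Jensen's inequality this gives

$$\mathbb E^B\Big[\sum_{t>r}m_t^2\,\Big|\,\mathcal H_r\Big]\le\mathbb E^B\Big[\sum_{t>r}\delta_t(T)^2\,\Big|\,\mathcal H_r\Big]\le N^2.$$

We now use a classical moment argument [9]. We have

$$\Big(\sum_tm_t^2\Big)^q\le q!\sum_{t_1\le\dots\le t_q}m_{t_1}^2\cdots m_{t_q}^2.$$

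Since $m_t$ is $\mathcal H_{t-1}$-measurable, summing out the last index repeatedly bounds the $P^B$-expectation by $q!N^{2q}$. Hence $\mathbb E^B\exp\big(\sum_tm_t^2/(2N^2)\big)\le2$. The entropy inequality finishes the proof. ∎

### 3.3. The Effect of Activating One Link

Keep $j$ fixed. Write $\rho=\tau_{j-1}$, $\tau=\tau_j$, and $\delta_t=\delta_t(\rho)$ for $t\le\rho$. Let $\mathcal F_t$ be generated by the outputs of links $1,\dots,j$ and all symbols entering $A$, through slot $t$.

A *partial signal* is a process $u$ such that $u_t\in\{0,s_t\}$ is $\mathcal F_{t-1}$-measurable and vanishes for $t>\rho$. Let $P[u]$ be obtained from $P_{j-1}$ by driving the flags of link $j$ with $s$ and its symbols with $u$.

Let $G$ consist of $\rho$ and the following variables through slot $\rho$: the outputs $O$, all symbols entering $A$, and the heights and flags of link $j$. The density of $P[0]$ is that of $P^B$ times a factor belonging to $A$. Through slot $\rho$, this factor is a function of $G$. Therefore, under $P[0]$, the symbol $V_t$ has bias $\delta_t$ given $(G,V_{<t})$.

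Define a law $Q[u]$ of $(G,V_{\le\rho})$ as follows. Draw $G$ from $P[0]$, and then draw the $V_t$ in order with biases $(\delta_t+u_t)/(1+u_t\delta_t)$. On these variables,

$$\frac{dP[u]}{dP[0]}=\prod_t(1+u_tV_t),\qquad \frac{dQ[u]}{dP[0]}=\prod_t\frac{1+u_tV_t}{1+u_t\delta_t},\qquad \frac{dP[u]}{dQ[u]}=\prod_t(1+u_t\delta_t).\tag{5}$$

Set $u^*_t=s_t\mathbf 1\{t\le\tau\}$, $P^*=P[u^*]$ and $Q^*=Q[u^*]$. The law $P^*$ agrees with $P_j$ through slot $\tau$. The nodes will sample approximately from $Q^*$ and correct by rejection. The next lemma shows that little correction is needed.

**Lemma 2** *Let $\Gamma$ be the event that link $j$ has no false hit through slot $\tau$, and that*

$$\Big|\sum_tu_t^*\delta_t\Big|\le\frac\gamma2,\qquad\sum_t\min\{(u_t^*)^2,\delta_t^2\}\le\frac\gamma2.\tag{6}$$

*Then $\Gamma$ fails with probability $O(N^{-24})$ under both $P^*$ and $Q^*$. On $\Gamma$ we have $1/2\le dP^*/dQ^*\le2$.*

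*Proof.* Split $u^*=a+b$ into a light and a heavy part:

$$a_t=u_t^*\mathbf 1\{m_t\le\zeta|s_t|\},\qquad b_t=u_t^*\mathbf 1\{m_t>\zeta|s_t|\}.$$

Put $\bar b_t=b_t\mathbf 1\{\sum_{r\le t}b_r^2\le v\}$. All three are partial signals.

*The light part.* We claim that

$$\mathbb E_{P[0]}\big[\,|\delta_t|\ \big|\ \mathcal F_{t-1}\big]\le m_t\qquad\text{on }\{s_t\ne0,\ t\le\rho\}.\tag{7}$$

On this event $A$ has left its lower layers permanently, so its links below $j$ have zero bias from slot $t$ onward. Integrate out the later flags of link $j$, which influence nothing. What remains of the factor of $A$ is $\mathcal F_{t-1}$-measurable. Thus the conditional law of $(O,V)$ is its $P^B$-law given $(O_{<t},V_{<t})$. Under $P^B$, the process $r\mapsto\delta_t(r)$ is a bounded martingale, and $\rho$ is a stopping time of $O$. Optional stopping and Jensen's inequality prove (7).

Let $W_t=\prod_{r\le t}(1+a_r\delta_r)$ and $Z_t=\prod_{r\le t}(1+a_rV_r)$. By (5) and (7),

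$$\mathbb E_{Q[a]}\sum_t|W_t-W_{t-1}|=\sum_t\mathbb E_{P[0]}\big[Z_{t-1}|a_t\delta_t|\big]\le\zeta\,\mathbb E_{P[a]}\sum_ta_t^2\le\zeta N^2.\tag{8}$$

So $P[a]$ and $Q[a]$ are within $\zeta N^2$. Also, except with $Q[a]$-probability $N^{-48}$, we have $\sum_t|W_t-W_{t-1}|\le\sqrt\zeta$. In that case every $W_t$ is at least $1/2$, and

$$\sum_t|a_t\delta_t|\le2\sqrt\zeta.\tag{9}$$

*The heavy part.* Work first under $P[a]$. By (F2), Lemma 1 and Markov's inequality, overflow has probability at most $2\lambda N^4\zeta$.

Without overflow, any marked slot with $b_t\ne0$ is a hit. If $\sum_tb_t^2>v$, the process $b$ must therefore accumulate energy above $v-\zeta^2$ without a mark. The process $\prod_{r\le t}e^{\lambda b_r^2}\mathbf 1\{h_r>\lambda b_r^2\}$ is a nonnegative supermartingale, so this has probability at most $e^{1-\lambda v}=eN^{-50}$. Hence, except with probability $O(N^{-48})$,

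$$b=\bar b,\quad\text{and there is no false hit through slot }\tau.\tag{10}$$

Where $\bar b_t\ne0$ we have $a_t=0$. In these slots $V_t$ has mean zero under $P[a]$ given $\mathcal F_{t-1}$, and mean $\delta_t$ under $Q[a]$ given $(G,V_{<t})$. Since $\sum_t\bar b_t^2\le v$, Hoeffding's martingale bound shows that

$$\Big|\sum_t\bar b_tV_t\Big|\le\frac\gamma8,\qquad\Big|\sum_t\bar b_t(V_t-\delta_t)\Big|\le\frac\gamma8\tag{11}$$

fail with probability at most $2e^{-\gamma^2/(128v)}\le N^{-48}$, the first under $P[a]$ and the second under $Q[a]$.

*Transfer.* Let $\mathcal B$ be the event that any of (9)–(11) fails. Since $P[a]$ and $Q[a]$ are close, it has probability $O(N^{-48})$ under both. By (5),

$$\frac{dP[a+\bar b]}{dP[a]}=\prod_t(1+\bar b_tV_t),\qquad\frac{dQ[a+\bar b]}{dQ[a]}=\prod_t\Big(1+\frac{\bar b_t(V_t-\delta_t)}{1+\bar b_t\delta_t}\Big).$$

Under the respective denominator laws, each factor has conditional second moment at most $1+2\bar b_t^2$. Both products therefore have second moment at most $e^{2v}\le2$. By Cauchy–Schwarz, $\mathcal B$ has probability $O(N^{-24})$ under $P[a+\bar b]$ and $Q[a+\bar b]$. Outside $\mathcal B$ their densities equal those of $P^*$ and $Q^*$, so the same bounds hold for $P^*$ and $Q^*$.

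Outside $\mathcal B$, the two quantities in (6) are at most $2\sqrt\zeta+\gamma/4$ and $2\sqrt\zeta+v$. So $\Gamma$ holds. Finally, $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, and $(u_t^*\delta_t)^2\le\min\{(u_t^*)^2,\delta_t^2\}$. Thus $|\ln(dP^*/dQ^*)|\le\gamma$ on $\Gamma$. ∎

We next compare the quantities to be communicated with the progress of the epoch. Let $X$ be the scheduled energy of all links through $\tau_J$, and put

$$w=1+\lambda\,\mathbb E_{P_J}X.$$

Since $X\le4KN$, we have $\ell w\le N^2$.

**Lemma 3** *For every partial signal $u$,*

$$\mathbb E_{P[u]}\sum_{i\le j}\sum_{t\le\rho}(s_t^i)^2\le9w/\lambda.\tag{12}$$

*Moreover, $\mathbb E_{P^*}\sum_{t\le\rho}\delta_t^2=O(\ell w)$.*

*Proof.* Let $\theta_k$ be the first slot in which some node is in layer $k$ or higher, with $\theta_k=\infty$ if there is none. Let $\mathcal A_k=\{\theta_k\le\tau_{2k-2}\}$. If a link $i\le j$ has layer $k$, then $\rho\le\tau_{2k-2}$. By (2), its scheduled energy through $\rho$ is at most $(2^k/\lambda)\mathbf 1_{\mathcal A_k}$.

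The event $\{\theta_k=t\le\tau_{2k-2}\}$ is determined before slot $t$. On this event, the densities of $P[u]$ and $P_J$ through slot $t-1$ agree. Indeed, links $1,\dots,2k-2$ are active in both, and all other scheduled biases have been zero. Hence $P[u](\mathcal A_k)=P_J(\mathcal A_k)$.

Under $P_J$, links of layer $k$ or higher have no marks before $\theta_k$. So on $\mathcal A_k$, unless there is a false hit, we have $\tau_J\ge\theta_k$ and thus $1+\lambda X\ge2^{k-1}$. There are two links per layer, and

$$\sum_k2^{k+1}P_J(\mathcal A_k)\le8w+2^{K+2}J\zeta\le9w.$$

This proves (12).

For the second claim, let $Y=\prod_{t\le\rho}(1+\delta_tV_t)$. Under $P_0$ the $V_t$ are independent fair signs given $G$. Since $(\sqrt{1+\delta}+\sqrt{1-\delta})/2\le1-\delta^2/8$,

$$\mathbb E_{P_0}\exp\Big(\tfrac12\ln Y+\tfrac18\sum_{t\le\rho}\delta_t^2\Big)\le1.$$

Also $\mathbb E_{P[0]}Y^{-1}\le1$. Apply the entropy inequality to both bounds, and add half of the second result to the first:

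$$\tfrac18\,\mathbb E_{P^*}\sum_{t\le\rho}\delta_t^2\le D(P^*\|P_0)+\tfrac12D(P^*\|P[0]).$$

The divergences are taken through slot $\rho$. By (F2) and (12), each is at most $9\Lambda w/\lambda=O(\ell w)$. ∎

### 3.4. Sampling One Link

The rejection probability depends on an inner product that neither node knows. The next lemma combines coordinated sampling of coordinates, as in [6], with Poisson rejection, as in [2].

**Lemma 4** *Let the nodes hold vectors $x$ and $z$ of equal length, with $\|x\|^2,\|z\|^2\le N^{11}$. Using $O(\ell^2(1+\|x\|^2+\|z\|^2))$ expected bits, they can jointly accept or reject. If*

$$|\langle x,z\rangle|\le\gamma/2\quad\text{and}\quad\sum_t\min\{x_t^2,z_t^2\}\le\gamma/2,$$

*they accept with probability $e^{\langle x,z\rangle-\gamma}+O(N^{-50})$.*

*Proof.* Put $\mu=500\ell/\gamma$ and $\phi(\alpha,\beta)=\alpha\beta/(\alpha^2+\beta^2)$. From common coins draw two independent Poisson processes of points $(t,g)$, of rate $\mu$ on $g>0$ for each coordinate $t$. Select the points of the first with $g\le x_t^2$ and the points of the second with $g\le z_t^2$. Let $\xi$ be the sum of $\phi(x_t,z_t)/\mu$ over the selected points.

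Then $\mathbb E\xi=\langle x,z\rangle$. Each summand has modulus at most $1/(2\mu)$, and under the hypotheses

$$\operatorname{Var}\xi=\frac1\mu\sum_t\frac{x_t^2z_t^2}{x_t^2+z_t^2}\le\frac\gamma{2\mu}.$$

Bernstein's inequality gives $\Pr(|\xi|>\gamma)\le2e^{-\gamma\mu/5}=2N^{-100}$.

For each selected point of the first process, the holder of $x$ sends a random hash with $\zeta^{-3}$ values. It also sends $\alpha=x_t/\sqrt g$, clipped to $[-1/\zeta,1/\zeta]$ and rounded to a multiple of $\zeta$. The other node searches for the hash among the points of that process with $g\le z_t^2/\zeta^2$. It returns $\phi(\alpha,z_t/\sqrt g)$ to precision $\zeta$, or zero if it finds nothing. The second process is treated symmetrically. Each point costs $O(\ell)$ bits.

The selected and searched sets have mean sizes at most $N^{12}$ and $N^{12}\zeta^{-2}$. So a hash collision or clipping has probability $O(N^{24}\zeta)$. Otherwise each returned value has error $O(\zeta)$, because $\phi$ is Lipschitz on $|\alpha|\ge1/2$, and $|\phi|\le\zeta$ at a point that is not found.

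Clip the computed sum to $[-\gamma,\gamma]$ and call it $\tilde\xi$. The bounds above and Cauchy–Schwarz give $\mathbb E\tilde\xi=\langle x,z\rangle+O(N^{-50})$.

Finally, compute a Poisson$(2\gamma)$ number of independent copies of $\tilde\xi$. Each copy causes rejection with probability $(\gamma-\tilde\xi)/(2\gamma)$. The acceptance probability is $\exp(\mathbb E\tilde\xi-\gamma)$. The cost bound follows from $\gamma\mu=O(\ell)$. ∎

*Stage $j$* starts with both nodes knowing $(\rho,O_{\le\rho})$. It has four steps.

1. Node $A$ privately draws its incoming idle symbols by (F1), and computes $s_{\le\rho}$. The heights are taken from common coins. Then $A$ publishes the flags $F_{\le\rho}$, together with independent signs $U_t$ of biases $2s_t$. The reference law has idle flags and fair signs.

2. Node $B$ publishes $V_{\le\rho}$, where the conditional bias of $V_t$ is
$$\delta_t+(1-\delta_t^2)U_t/2\ \in[-1,1].\tag{13}$$
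Once $t>\tau$ or $\sum_{r\le t}\delta_r^2>N^{11}$, it uses bias $U_t/2$ instead. It can check both conditions before drawing $V_t$. The reference law has biases $U_t/2$ throughout. If $\sum_{t\le\tau}\delta_t^2$ exceeds the cap $N^{11}$, the stage rejects.

3. Node $B$ says whether $\tau<\rho$. If so, it sends a random hash of $\tau$ with $1/\zeta$ values, and $A$ searches for it among its marked slots.

4. The nodes apply Lemma 4 to $u^*$ and $(\delta_t\mathbf 1\{t\le\tau\})_{t\le\rho}$. On acceptance they keep only $\tau$ and the outputs of links $1,\dots,j$ through $\tau$.

The *ideal outcome* of the stage is rejection with probability $1-e^{-\gamma}$. Otherwise it is a sample of the kept variables from $P_j$, held by both nodes.

**Lemma 5** *If its input has the law given by $P_{j-1}$, stage $j$ uses $O(\ell^3w)$ expected bits, and its outcome is within $O(N^{-9})$ of the ideal outcome.*

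*Proof.* Step 1 gives $G$ its law under $P[0]$. Ignore the cap for the moment. Averaging (13) over $U_t$ gives the bias $q'_t=\delta_t+(1-\delta_t^2)s_t$ for $t\le\tau$. The law $Q^*$ uses $q_t=(\delta_t+s_t)/(1+s_t\delta_t)$. These agree if $|\delta_t|=1$. Otherwise the divergence between the two signs is at most

$$\frac{(q'_t-q_t)^2}{1-q_t^2}=\frac{s_t^4\delta_t^2(1-\delta_t^2)}{1-s_t^2}\le\zeta^2s_t^2.$$

By the chain rule and Pinsker's inequality, the law of $(G,V_{\le\tau})$ is within $\zeta N$ of its law under $Q^*$.

The variable $\Delta=\min\{N^{11},\sum_{t\le\tau}\delta_t^2\}$ has the same law with or without the cap. Lemmas 2 and 3 give

$$\mathbb E\Delta\le2\,\mathbb E_{P^*}\sum_{t\le\rho}\delta_t^2+O(N^{11}N^{-24})=O(\ell w).$$

In particular, the cap is exceeded with probability $O(N^{-9})$.

By (12) with $u=0$, step 1 costs $O(\Lambda w/\lambda)=O(\ell w)$ expected bits. In step 2, each use of (13) contributes divergence at most $(\delta_t-\delta_t^2U_t/2)^2/(3/4)\le3\delta_t^2$, so the cost is $O(1+\mathbb E\Delta)$. Step 3 costs $O(\ell)$ bits. Step 4 costs $O(\ell^3w)$ by Lemma 4.

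The expected number of marked slots is at most $9w$. So a collision in step 3 has probability $O(\zeta w)$. On $\Gamma$, if there is no collision and the cap is not exceeded, both nodes know $\tau$ and Lemma 4 applies. Since $\sum_t(u_t^*\delta_t)^2\le\zeta^2N^{11}$, the acceptance probability is

$$e^{-\gamma}\prod_t(1+u_t^*\delta_t)+O(N^{-50})=e^{-\gamma}\frac{dP^*}{dQ^*}+O(N^{-50}).$$

This density depends only on $(G,V_{\le\tau})$. Failure of $\Gamma$ and excess over the cap have probability $O(N^{-9})$ under both $P^*$ and $Q^*$. Hence the accepted mass is within $O(N^{-9})$ of $e^{-\gamma}P^*$. Since $P^*$ agrees with $P_j$ through $\tau$, the lemma follows. ∎

### 3.5. Completion of the Proof

An epoch runs stages $1,\dots,J$ in order, and restarts from stage 1 with fresh coins after any rejection. When all stages accept, the nodes take majorities through $\tau_J$ and start the next epoch at the following slot.

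Consider first an ideal process, in which the outcome of each stage is replaced by an optimally coupled ideal outcome. Every stage then has the input law required by Lemma 5. A pass through the stages succeeds with probability $e^{-J\gamma}=1/e$, and then yields exactly $P_J$ through $\tau_J$. Since $\tau_J$ is a stopping time, the epochs together give exactly the law of the binary algorithm. Given the earlier history, an epoch costs $O(J\ell^3w)=O(\ell^4w)$ expected bits.

Let $\nu\le T$ be the number of epochs. The expected sum of their energies $X$ is at most $2K\mathcal E$. Every epoch except the last ends at a marked slot or a false hit. The expected number of marks in an epoch is $\lambda\mathbb EX$. Therefore

$$\mathbb E\nu\le1+2K\lambda\mathcal E+J\zeta\,\mathbb E\nu,$$

and $\mathbb E\nu=O(1+\ell^5\mathcal E)$. The total expected cost is

$$O(\ell^4)\,(\mathbb E\nu+2K\lambda\mathcal E)=O(\ell^9(\mathcal E+1)).\tag{14}$$

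As $\mathcal E\le2N$, the expected number of stages is at most $N^2$. So the real and ideal processes differ with probability $O(N^{-7})$.

To keep the real protocol well defined after an error, let the nodes send bits in alternating positions, and let either node halt it on reaching an undefined state. This costs a constant factor. Also halt after $N^3$ bits. By (14), the ideal process reaches that limit with probability $O(\ell^9/N^2)$. Runs that differ from the ideal process add $O(N^3N^{-7})$ to the expected cost. The total error is at most $1/N$.

This proves Proposition 1. Since $\ell=O(\ln(E/\eta))$, part (a) follows. ∎

**Proof (b)** Assume $E_p<\infty$. Apply (a) with $E=E_p+2$ and $\eta=(p'-p)/2$. Halt the protocol when it exceeds $1/\eta$ times its bound on expected length. By Markov's inequality, it fails with probability at most $p+2\eta=p'$. ∎

### 3.6. Extension to the Multiple Node Case

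Consider a connected network of $n$ nodes with common coins and independent Gaussian links without feedback. Each link has noise variance $\sigma_{i,l}^2>0$ in both directions, and energy is charged separately on each link. Suppose that only $S_1$ and $S_2$ hold data and produce outputs, while the other nodes are arbitrary relays. Let $L$ be the distance from $S_1$ to $S_2$ when the links have lengths $\sigma_{i,l}^2$.

**Corollary 1** *Fix $p<p'<1$. An algorithm on this network with failure probability at most $p$ needs worst-case expected energy at least $LE_p$. This is $\Omega(LC_{p'}/\ln^9C_{p'})$ as $C_{p'}\to\infty$.*

*Proof.* Draw $r$ uniformly from $[0,L)$ with common coins. Let $S_1$ emulate the nodes within distance $r$ of it, and let $S_2$ emulate the rest. Links within one side are emulated privately. A signal $y$ on a crossing link is emulated by sending $y/\sigma_{i,l}$ over (1). A link crosses with probability at most $\sigma_{i,l}^2/L$, and the law of the emulated run does not depend on $r$. The two-node algorithm therefore uses at most $1/L$ times the expected network energy. Now apply Theorem 1(b). ∎

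## 4. NEAR-OPTIMUM ENERGY DESIGNS

Sending $\pm1$ over (1) and taking the sign gives a binary symmetric channel with fixed crossover probability below $1/2$. Schulman [14] proved that any $C$-bit protocol can be run over such a channel with $O(C)$ transmissions and failure probability $2^{-\Omega(C)}$. Padding the protocol makes the added failure probability at most $\eta$, with energy $O(C+\ln(1/\eta))$. Together with Theorem 1(b), this gives the following.

**Corollary 2** *Fix $0<\eta<p<1-\eta$. For every two-node problem of Section 2,*

$$\Omega\!\left(\frac{C_{p+\eta}}{\ln^9(C_{p+\eta}+2)}\right)\le E_p+2\le O(C_{p-\eta}+1),\tag{15}$$

*with constants depending only on $\eta$.*

For optimization problems with a unique minimizer, the change in probability can be traded for a change in accuracy. Repeat a protocol of failure probability $0.4$ a constant number of times. Let each node choose one of its outputs that lies within $2\sqrt\epsilon$ of a majority of its outputs. If most runs are accurate, such a choice exists and is within $3\sqrt\epsilon$ of $x_i^*$. The total squared error is then at most $18\epsilon$.

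Write $E(\epsilon)$ and $C(\epsilon)$ for the energy and bits needed for squared error $\epsilon$ with probability $2/3$. Then (15) gives

$$\Omega\!\left(\frac{C(18\epsilon)}{\ln^9(C(18\epsilon)+2)}\right)\le E(\epsilon)+2\le O\big(C(\epsilon/18)+1\big).\tag{16}$$

The constants do not depend on the dimension, the condition number, or the class of costs. By Markov's inequality, the lower bound also applies to every algorithm with mean square error at most $\epsilon/3$. It therefore covers the accuracy criterion of [12].

In the network of Section 3.6, forward each bit of a $C$-bit protocol along a shortest path, with amplitude $\sigma_{i,l}\sqrt{2\ln(2nC/\eta)}$ on each hop. A union bound limits the added failure probability to $\eta$. The energy is $O(LC\ln(2nC/\eta))$. This matches Corollary 1 up to logarithmic factors and the same change in failure probability.

## 5. THE EFFECT OF FEEDBACK

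*Noisy feedback changes the bound only by a factor depending on its noise.* Suppose that after each slot the sender observes, at no cost, $r+n'$, where $r=y+n$ is the received value and $n'$ is independent Gaussian noise of variance $\alpha>0$. We use a noise decomposition of the kind used in [11].

Draw $z=n+n'$ from common coins. Then $n=z/(1+\alpha)+\tilde n$, where $\tilde n$ is independent of $z$ and has variance $\beta=\alpha/(1+\alpha)$. The sender transmits $y/\sqrt\beta$ over (1) and uses $y+z$ as its feedback. The receiver multiplies by $\sqrt\beta$ and adds $z/(1+\alpha)$. This reproduces the algorithm without feedback. Hence Theorem 1(a) holds with $E$ replaced by $(1+1/\alpha)E$.

*Free noiseless feedback makes the theorem false.* The hidden layers game of [7] is played on a tree of degree $2^{O(k)}$ whose levels belong alternately to the two nodes. Each node privately holds one of its own levels, and a prescribed outgoing edge at every vertex of that level. The nodes must output the same leaf, on a path that obeys both prescriptions. For suitable depth and large $k$, it is proved in [7] that $C_{1/3}\ge2^k$.

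With noiseless feedback, the nodes can descend the tree using one slot per child. The owner of a level stays silent unless it is its hidden level. There it sends one pulse of amplitude $O(\sqrt k)$ in the prescribed slot. Both nodes move to the child with the largest received value. By a Gaussian tail bound, this fails with probability at most $1/4$ and uses energy $O(k)$.

Without feedback, Theorem 1(b) gives $E_{1/4}=\Omega(2^k/k^9)$. So Theorem 1 cannot follow from any argument that remains valid with noiseless feedback, such as bounding mutual information by energy.

## 6. CONCLUSION AND FUTURE WORK

For two nodes with common randomness and Gaussian channels without feedback, communication energy and randomized bit complexity agree up to a polylogarithmic factor, in the sense of (15) and (16). No messaging scheme, however nonlinear or interactive, saves more than this factor over a coded digital protocol.

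We have not optimized the exponent 9, and we do not know whether any logarithmic loss is necessary. The simulation uses unrestricted local computation. A near-linear simulation for three or more nodes holding data also remains open. Our argument does not give one, because a hit identifies a slot only to the two ends of its link.
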